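# On a direct proof of the universal approximation property of belief rule based systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A belief rule based (BRB) system computes its output by combining IF–THEN rules through the evidential reasoning (ER) algorithm. The main theorem of Chen, Yang, Xu and Yang states that such systems, with freely chosen referential values, consequents and utilities, approximate every continuous real function on a compact subset of $\mathbb R^M$ uniformly. Their argument uses the Stone–Weierstrass theorem. This paper gives a short proof whose only analytic ingredients are compactness and uniform continuity. When each rule is given a consequent element of its own, the ER formula becomes a weighted average of nearby values of the target function, and the theorem follows. We also show that $2^{M+1}$ consequent elements suffice, whatever the required accuracy. Two exact examples compare the proof with the earlier arguments.

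*Keywords:* Belief rule base; Evidential reasoning; Universal approximation; Uniform continuity

## 1. Introduction

Belief rule based (BRB) systems were introduced by Yang et al. [11] and have been used for tasks such as leak detection [10] and system identification [3]. Each rule attaches a belief distribution over possible consequents to a point of the input space. An input activates the rules around it, and the evidential reasoning (ER) algorithm [9,12] merges their distributions. The expected utility of the merged distribution is the output.

Chen et al. [3] stated the universal approximation theorem for these systems. Their proof requires the outputs to be continuous, to separate points, to have no common zero and to form an algebra, and then applies the Stone–Weierstrass theorem. Since ER aggregation is nonlinear, the algebra property is the difficult step. This suggests two questions.

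(1) Can the theorem be read off from one explicit rule base, without any closure property or density theorem?

(2) Must such a rule base use more consequent elements as the required accuracy increases?

Both algebraic and direct proofs are known for fuzzy systems. Wang and Mendel [8] used the Stone–Weierstrass theorem, whereas Kosko [5] and Castro [2] argued from small rule supports and uniform continuity; see also the error analysis in [13] and the recent overview in [7]. There are also approximation results for modified BRB models. Ke et al. [4] replace ER by a weighted averaging operator, and Cao et al. [1] use single-attribute rules. For the original model, the proof in [3] is the only earlier one known to us.

In this paper we answer the first question positively and the second negatively, leaving the inference procedure unchanged. The local averaging argument is the classical one used by Kosko [5]. The idea of a fine grid appears as an informal discussion in [3, Section 4]. That ER assigns no belief outside the consequents supported by its (complete) inputs is one of the synthesis axioms of Yang and Xu [12]. What we add is a choice of consequents under which ER is itself a weighted average, so that the classical argument applies.

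Section 2 recalls the model. Section 3 records two elementary facts about inference, and Section 4 deduces the theorem and answers question (2). Section 5 contains the examples, and Section 6 concludes. The whole proof of the main theorem consists of Lemmas 1 and 2 and the proof of Theorem 1.

## 2. Description of belief rule based systems

We use the model of [3, Section 2], with $M$ inputs and one output. Throughout, $\|x\|=\max_i|x_i|$.

### 2.1. Belief rule base

The $i$th input has referential values $A_{i,1}<\dots<A_{i,J_i}$, where $J_i\ge2$. They form a grid on the box

$$B=[A_{1,1},A_{1,J_1}]\times\dots\times[A_{M,1},A_{M,J_M}]$$

and divide it into closed cells. The *mesh* is the largest gap between consecutive referential values.

There is one rule for each of the $K=\prod_iJ_i$ grid points $a_k=(A_{1,j_1(k)},\dots,A_{M,j_M(k)})$:

$$R_k:\quad\text{IF } x \text{ is } a_k\quad\text{THEN }\{(D_1,\beta_{1,k}),\dots,(D_N,\beta_{N,k})\}.$$

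The belief degrees satisfy $\beta_{n,k}\ge0$ and $s_k:=\sum_n\beta_{n,k}\le1$. Each consequent element $D_n$ has a real utility $u(D_n)$. Rules have weights $\theta_k>0$, and inputs have weights $\delta_i>0$. As in [3, Section 2.2], all these quantities, including $J_i$, $N$ and the utilities, are design parameters.

### 2.2. Inference by evidential reasoning

Let $x\in B$. If $A_{i,j}\le x_i\le A_{i,j+1}$, the matching degrees of $x_i$ are

$$\alpha_{i,j}=\frac{A_{i,j+1}-x_i}{A_{i,j+1}-A_{i,j}},\qquad\alpha_{i,j+1}=1-\alpha_{i,j},\qquad\alpha_{i,j'}=0\quad(j'\ne j,j+1).\tag{1}$$

The activation weights are

$$w_k=\frac{\theta_k\prod_i(\alpha_{i,j_i(k)})^{\bar\delta_i}}{\sum_l\theta_l\prod_i(\alpha_{i,j_i(l)})^{\bar\delta_i}},\qquad\bar\delta_i=\frac{\delta_i}{\max_r\delta_r}.\tag{2}$$

Rule $R_k$ is *activated* at $x$ if $w_k>0$. The analytical ER formula and the output are

$$\beta_n(x)=\frac{P_n-Q}{\sum_jP_j-(N-1)Q-\prod_l(1-w_l)},\qquad f(x)=\sum_nu(D_n)\beta_n(x),\tag{3}$$

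where $P_n=\prod_l(1-w_ls_l+w_l\beta_{n,l})$ and $Q=\prod_l(1-w_ls_l)$.

All the rules that we construct have $s_l=1$. The denominator in (3) is then $\sum_j(P_j-Q)$, so

$$f(x)=\frac{\sum_nu(D_n)\chi_n}{\sum_n\chi_n},\qquad\chi_n=\prod_l(1-w_l+w_l\beta_{n,l})-\prod_l(1-w_l).\tag{4}$$

## 3. Inference mechanisms of BRB systems

### 3.1. Activation of rules

**Lemma 1** (Locality property). *For $x\in B$, the weights $w_k$ are well defined, are nonnegative and sum to 1. If $R_k$ is activated, then $a_k$ is a vertex of every cell containing $x$. In particular, $\|x-a_k\|$ is at most the mesh.*

**Proof.** Evaluate (1) in any cell containing $x$. Each input has a positive matching degree, and every combination of referential values has a rule. Hence the denominator of (2) is positive, and the weights are nonnegative with sum 1. If $a_k$ is not a vertex of the cell, the numerator of $w_k$ has a zero factor. ∎

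### 3.2. Aggregation of rules with separate consequents

**Lemma 2** (Averaging property). *Suppose that $N=K$ and that each rule $R_k$ gives belief 1 to $D_k$ and belief 0 to all other elements. Then, for every $x\in B$, the output $f(x)$ is well defined and is a convex combination of the utilities $u(D_k)$ of the activated rules.*

**Proof.** The two products defining $\chi_k$ in (4) differ only in their $k$th factors, which are $1$ and $1-w_k$. Therefore

$$\chi_k=w_k\prod_{l\ne k}(1-w_l).\tag{5}$$

If $w_k=0$, this is zero. If $w_k>0$, it is positive, because $1-w_l\ge w_k$ for $l\ne k$. At least one rule is activated, so the claim follows from (4). ∎

## 4. Universal approximation of BRB systems

**Theorem 1** (Universal approximation theorem [3]). *Let $U\subset\mathbb R^M$ be nonempty and compact, let $g:U\to\mathbb R$ be continuous, and let $\varepsilon>0$. Then some BRB system has an output $f$ satisfying*

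$$\sup_{x\in U}|g(x)-f(x)|<\varepsilon.$$

The rule base will simply be a table of values of $g$.

**Proof.** A continuous function on a compact set is uniformly continuous [6, Theorem 4.19]. Choose $h>0$ such that $|g(x)-g(y)|\le\varepsilon/2$ whenever $x,y\in U$ and $\|x-y\|\le2h$.

Take a grid of mesh at most $h$ on a box containing $U$, and set all rule and attribute weights to 1. Let $p_k$ be a point of $U$ nearest to $a_k$. Use the rules of Lemma 2, with $u(D_k)=g(p_k)$.

Fix $x\in U$. For every activated rule, the choice of $p_k$ and Lemma 1 give

$$\|x-p_k\|\le\|x-a_k\|+\|a_k-p_k\|\le2\|x-a_k\|\le2h,$$

so $u(D_k)$ lies within $\varepsilon/2$ of $g(x)$. By Lemma 2, $f(x)$ is a convex combination of these utilities. Thus $|g(x)-f(x)|\le\varepsilon/2$ for all $x\in U$. ∎

**Remark 1.** The proof works for any grid of mesh at most $h$ covering $U$, and any positive rule and attribute weights. It bounds the error by $\omega(2h)$, where

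$$\omega(t)=\sup\{|g(x)-g(y)|:x,y\in U,\ \|x-y\|\le t\}.$$

If $U=B$, then $p_k=a_k$ and the bound improves to $\omega(h)$.

**Remark 2.** If strictly increasing utilities are required, move each by less than $\varepsilon/4$ to make them distinct, and relabel the elements. The coefficients (5) do not involve the utilities, so the error remains at most $3\varepsilon/4$.

The proof of the main theorem is now complete. The following supplement answers question (2): rules that are never activated together can share their consequents.

**Theorem 2** (Fixed consequents). *In Theorem 1 one can take $N=2^{M+1}$, with distinct utilities that depend only on $M$, $\min_Ug$ and $\max_Ug$.*

**Proof.** For each $c\in\{0,1\}^M$ introduce a pair of elements, one with utility below $\min_Ug$ and one with utility above $\max_Ug$. Choose all these utilities to be distinct. Keep the grid, the weights and the points $p_k$ from the proof of Theorem 1. Assign $R_k$ to the pair

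$$c=(j_1(k),\dots,j_M(k))\bmod2,$$

and divide its unit belief between those two elements so that $\sum_nu(D_n)\beta_{n,k}=g(p_k)$.

Fix $x\in U$, and write $\lambda_k$ for the right-hand side of (5). Different vertices of a cell have different parity vectors. By Lemma 1, for each $n$ at most one of the numbers $w_k\beta_{n,k}$ is therefore nonzero. The two products in (4) again differ in at most one factor, which gives $\chi_n=\sum_k\beta_{n,k}\lambda_k$. Consequently

$$f(x)=\frac{\sum_k\lambda_k\,g(p_k)}{\sum_k\lambda_k}.$$

This is exactly the output constructed in the proof of Theorem 1. ∎

## 5. Two numerical examples

These examples concern the two arguments in [3, Section 4]. Neither is used in the proofs above.

**Example 1** (Refining the grid is not enough). Let $g\equiv1/4$ on $[0,1]$. Take two elements with utilities $0$ and $1$, unit weights, and beliefs $(3/4,1/4)$ in every rule. Then $f=g$ at every grid point. At the midpoint of any cell, however, two rules have activation weight $1/2$, and (4) gives

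$$\chi_1=\frac{33}{64},\qquad\chi_2=\frac9{64},\qquad f=\frac3{14}.$$

The error there is $1/28$, however fine the grid. ER reinforces a consequent favoured by several activated rules, so uniform continuity and exactness at the grid points do not by themselves give convergence. Separating the consequents removes this effect.

**Example 2** (Closure under multiplication). Let $M=1$, so that $\bar\delta_1=1$. On a given cell only two rules can be activated. Their weights are $w$ and $1-w$, where $w$ is a ratio of affine functions of $x$. By (3), the output on that cell is $p(x)/q(x)$ for polynomials $p$ and $q\ne0$ of degree at most 2.

Now apply Lemma 2 with grid $\{0,1\}$, unit weights and utilities $0$ and $1$. By (5), the output is

$$f_0(x)=\frac{x^2}{x^2+(1-x)^2}.$$

If $f_0^2$ were also an output, then

$$x^4q(x)=p(x)\bigl(x^2+(1-x)^2\bigr)^2$$

would hold on an interval, and hence identically. The last factor is nonzero at $0$, so $x^4$ would divide $p$. This forces $p=0$ and then $q=0$, a contradiction.

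Thus the algebra property asserted in [3, Lemma 5] fails for single-input systems with one rule per referential value and attribute weights normalised as in (2). We make no claim about larger classes, such as those allowing repeated antecedents. Theorem 1 holds for every class that contains the systems of Section 2.

## 6. Conclusion and discussion

The universal approximation theorem for BRB systems follows from the identity (5) and uniform continuity. Compared with the earlier arguments, this proof has the following features.

(1) It uses neither the Stone–Weierstrass theorem nor any lemma of [3]. Continuity of the output, separation of points and closure under sums and products are not needed.

(2) It retains the original ER inference. The weighted averaging that [4] obtains by changing the inference procedure arises here from a choice of parameters.

(3) It applies to every nonempty compact subset of $\mathbb R^M$ without extending $g$, and it gives the rule base and an error bound explicitly.

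Two matters are left open. The construction uses a full grid, so the number of rules grows exponentially with $M$, and smaller rule bases for structured targets would need further ideas. We have also not determined the least number of consequent elements for which Theorem 2 holds.

## References

[1] Y. Cao, Z.J. Zhou, C.H. Hu, S.W. Tang, J. Wang, A new approximate belief rule base expert system for complex system modelling, Decision Support Systems 150 (2021) 113558.

[2] J.L. Castro, Fuzzy logic controllers are universal approximators, IEEE Transactions on Systems, Man, and Cybernetics 25 (4) (1995) 629–635.

[3] Y.W. Chen, J.B. Yang, D.L. Xu, S.L. Yang, On the inference and approximation properties of belief rule based systems, Information Sciences (2013), doi:10.1016/j.ins.2013.01.022.

[4] X. Ke, L. Ma, Y. Wang, A modified belief rule based model for uncertain nonlinear systems identification, Journal of Intelligent & Fuzzy Systems (2017), doi:10.3233/IFS-162191.

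[5] B. Kosko, Fuzzy systems as universal approximators, IEEE Transactions on Computers 43 (11) (1994) 1329–1333.

[6] W. Rudin, Principles of Mathematical Analysis, third ed., McGraw-Hill, New York, 1976.

[7] H. Shiraishi, H. Ishibuchi, M. Nakata, Kolmogorov-Arnold classifier systems as universal approximators, arXiv:2609.37958 (2026).

[8] L.X. Wang, J.M. Mendel, Fuzzy basis functions, universal approximation, and orthogonal least-squares learning, IEEE Transactions on Neural Networks 3 (5) (1992) 807–814.

[9] Y.M. Wang, J.B. Yang, D.L. Xu, Environmental impact assessment using the evidential reasoning approach, European Journal of Operational Research 174 (3) (2006) 1885–1913.

[10] D.L. Xu, J. Liu, J.B. Yang, G.P. Liu, J. Wang, I. Jenkinson, J. Ren, Inference and learning methodology of belief-rule-based expert system for pipeline leak detection, Expert Systems with Applications 32 (1) (2007) 103–113.

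[11] J.B. Yang, J. Liu, J. Wang, H.S. Sii, H.W. Wang, Belief rule-base inference methodology using the evidential reasoning approach – RIMER, IEEE Transactions on Systems, Man, and Cybernetics – Part A 36 (2) (2006) 266–285.

[12] J.B. Yang, D.L. Xu, On the evidential reasoning algorithm for multiple attribute decision analysis under uncertainty, IEEE Transactions on Systems, Man, and Cybernetics – Part A 32 (3) (2002) 289–304.

[13] X.J. Zeng, M.G. Singh, Approximation accuracy analysis of fuzzy systems as function approximators, IEEE Transactions on Fuzzy Systems 4 (1) (1996).
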